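\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}

\title{The Limit Law of Layer Growth in Very Deep Linear Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep networks often learn in phases, with a long plateau followed by a sudden growth of the layers. Even for linear nets with a standard random initialisation, the length of the plateau has been understood only through bounds. In this work, we find its limit law under gradient flow as the depth $L$ grows, for any fixed nonzero target and any hidden width $n\le L^{1-\gamma}$. The plateau ends at a time asymptotic in law to $Z/(c_n^2L^2|f_0|)$. Here $f_0$ is the initial correlation with the target, $c_n$ is an explicit constant, and $Z$ is an explicit functional of a Poisson process. The law of $Z$ does not depend on the width or the data. We also determine the growth of every layer norm along the plateau, and show that the exit from it is abrupt. The proof shows that a very deep Gaussian net locally factorises into a chain of scalar weak links.
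\end{abstract}

\section{Introduction}\label{sec:intro}

Depth is central to the success of neural networks, yet its effect on the speed of learning is hard to predict. Linear neural nets (LNNs) are a natural place to study this effect. They compute only linear maps, but their layers are coupled during training, and they show the plateaus and sharp transitions seen in nonlinear nets.

Saxe et al.\ \cite{saxe} solved the dynamics for initialisations in which the modes decouple, and \cite{arora,duhulee} showed that adjacent layers obey a conservation law. Basu, Mukherjee and Vasudevan \cite{basu} used this law to study Glorot-type \cite{glorot} initialisations. Their main result, \cite[Theorem 3]{basu}, bounds the growth rate of the layer norms. For $L\to\infty$ it gives a lower bound on the time they need to reach a prescribed level. The bound has a prefactor $1/L$ and involves two constants that are read off the trajectory itself.

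Stronger bounds are known for the loss. For width one, Shamir \cite{shamir} proved that gradient descent needs $\exp(\Omega(L))$ steps and that, under further assumptions, $\exp(\tilde O(L))$ steps suffice. Hu, Xiao and Pennington \cite[Theorem 5.1]{hxp} proved a lower bound $\exp(\Omega(L^\gamma))$ for Gaussian nets of width $O(L^{1-\gamma})$. These are the closest results to ours. They do not identify the constant in the exponent, and the second has no accompanying upper bound.

Other work concerns different regimes. Training is fast when the width is sufficiently large compared with the depth \cite{duhu}. Worst-case rates in terms of the conserved quantities appear in \cite{min,mamun}. Escape times at fixed depth and vanishing initial scale are studied in \cite{rawal}.

In this work, we replace the bound of \cite{basu} by exact asymptotics, for equal hidden widths throughout the range $n\le L^{1-\gamma}$. Theorem \ref{thm:main} gives the joint limit law of the times at which the layers reach given norms and of the time $T$ at which the loss leaves its plateau. It determines the exponential rate, the polynomial prefactor and the remaining random constant. For example, under Glorot initialisation with $n\to\infty$ we obtain $\log T\sim L/(2n)$, with Gaussian fluctuations of order $\sqrt{L/n}$.

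Section \ref{sec:lnn} describes the model and its basic properties. Section \ref{sec:fact} shows that a very deep net factorises near its initialisation, and section \ref{sec:growth} derives the law of layer growth. Examples follow in section \ref{sec:ex}, and section \ref{sec:concl} concludes.

\section{Linear Neural Networks}\label{sec:lnn}

In this section, we set up the model, record three deterministic facts about training, and find the size of the initial output.

Fix input and output dimensions $d,k$. The weights $\theta=(W_1,\dots,W_L)$ have sizes $n\times d,\ n\times n,\dots,n\times n,\ k\times n$. Write $P=W_L\cdots W_1$, and $W_I$ for the product over an interval $I$ of layers. We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the spectral norm. As in \cite{basu}, the inputs are whitened, so the squared loss is $\cL=\frac12|\Sigma-P|^2$ up to a constant. The input-output covariance $\Sigma\ne0$ is fixed, and $\varsigma$ is its smallest nonzero singular value. Put
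\[
f=\operatorname{tr}(\Sigma^TP),\qquad g=f-\tfrac12\operatorname{tr}(P^TP)=\tfrac12|\Sigma|^2-\cL .
\]
Thus $g$ is the improvement over the zero predictor. Training is the gradient flow
\begin{equation}\label{eq:flow}
\dot\theta=-\nabla\cL=\nabla g,\qquad \theta(0)=\theta_0 .
\end{equation}
It exists for all time, since $|\theta(t)-\theta_0|^2\le t\cL(\theta_0)$. We write $P_0,f_0$ for initial values, and fix $0<\varepsilon<\varsigma^2/2$.

Part (i) below is known \cite{arora,duhulee,basu}, and bounds of type (ii) appear in \cite{bah}.

\begin{lemma}\label{lem:det}
\begin{enumerate}
\item[(i)] The growth $s(t)=|W_l(t)|^2-|W_l(0)|^2$ is the same for all $l$, and $\dot s=2g-|P|^2$.
\item[(ii)] $\max(\|W_1\|,\|W_L\|)^2\le\|P\|^{2/L}+\sum_l\|W_l(0)\|^2$ at all times.
\item[(iii)] There is $c=c(\Sigma,\varepsilon)>0$ such that $0\le g\le\varepsilon$ implies $|\nabla g|\max(\|W_1\|,\|W_L\|)\ge cg$.
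\end{enumerate}
\end{lemma}

\begin{proof}
Let $E=\Sigma-P$. Then $\dot W_l=(W_L\cdots W_{l+1})^TE(W_{l-1}\cdots W_1)^T$, which gives (i). It also shows that $W_{l+1}^TW_{l+1}-W_lW_l^T$ is constant, so
\[
W_{l+1}^TW_{l+1}\succeq W_lW_l^T-\|W_l(0)\|^2I .
\]
Let $b_0$ be a top right singular vector of $W_1$, and put $b_l=W_lb_{l-1}$ and $r_l=|b_l|^2/|b_{l-1}|^2$. Since $|W_l^Tb_l|\ge|b_l|^2/|b_{l-1}|$, we have $r_{l+1}\ge r_l-\|W_l(0)\|^2$. If $r=\|W_1\|^2-\sum_l\|W_l(0)\|^2$ is positive, then every $r_l\ge r$, and so $\|P\|^2\ge r^L$. Transposing gives the same bound for $W_L$, which proves (ii).

For (iii), let $D=|P^TE|+|EP^T|$. Since $P^TE=W_1^T\nabla_{W_1}g$ and $EP^T=(\nabla_{W_L}g)W_L^T$, it suffices to show $D\ge cg$. If $D=0$, then $P$ and $E$ have orthogonal row spaces and orthogonal column spaces. The nonzero singular values of $P$ are then singular values of $\Sigma$, and $g=\frac12|P|^2$. So $P=0$ or $g>\varepsilon$. By compactness, $D$ is bounded below on $\{0\le g\le\varepsilon,\ |P|\ge\varsigma/2\}$.

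Now let $|P|\le\varsigma/2$. Let $\Pi,\Pi'$ project onto the row and column spaces of $\Sigma$, and put $P_1=\Pi'P\Pi$. The traces of $(I-\Pi)P^TE(I-\Pi)$ and $(I-\Pi')EP^T(I-\Pi')$ are $-|P(I-\Pi)|^2$ and $-|(I-\Pi')P|^2$. Hence $|P|^2\le|P_1|^2+CD$, and
\[
\varsigma|P_1|\le|P^T\Sigma|\le D+|P|^2\le\tfrac\varsigma2|P_1|+C'D .
\]
Therefore $g\le f\le|\Sigma||P_1|\le C''D$.
\end{proof}

\paragraph{Initialisation.} The initial weights are independent, and the entries of $W_l(0)$ are $\mathcal N(0,\sigma_l^2/n)$. For $1<l<L$, $\sigma_l$ equals a fixed $\sigma\in(0,1]$. The values $\sigma_1,\sigma_L$ stay in a fixed compact subset of $(0,\infty)$. Glorot initialisation is the case $\sigma=1$. The variant in \cite{basu}, with hidden variance $\beta/n^2$, is covered for fixed $n\ge\beta$. We fix $\gamma\in(0,1)$ and let
\[
L\to\infty,\qquad 1\le n=n(L)\le L^{1-\gamma},\qquad N=L/n\ge L^\gamma .
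\]
Constants $c,C>0$ do not depend on $n$ or $L$. The abbreviation w.h.p.\ means with probability tending to one, and $O_P,o_P$ have their usual meaning. Since $\E\|W_l(0)\|^2\le C$, we have $\sum_l\|W_l(0)\|^2=O_P(L)$.

Let $\chi_\nu$ denote a chi variable with $\nu$ degrees of freedom ($\chi_0=0$), and let $\psi$ be the digamma function. Put $\mu_\nu=\E\log(\chi_\nu/\sqrt n)=\frac12(\psi(\nu/2)-\log(n/2))$. Recall that $\E\chi_\nu^b=2^{b/2}\Gamma(\frac{\nu+b}2)/\Gamma(\frac\nu2)$, that $1/x\le\psi'(x)\le1/x+1/x^2$, and that $-1/x\le\psi(x)-\log x\le-1/(2x)$. For $\nu\in\{n-1,n\}$ with $\nu\ge1$, and $b\in[-0.995,200]$, these give
\begin{equation}\label{eq:chi}
\log\E(\chi_\nu/\sqrt n)^b\le b\mu_\nu+\frac{Cb^2}n,\qquad
-\frac Cn\le\mu_\nu\le-\frac1{2n},\qquad \mu_n-\mu_{n-1}\ge\frac1{2n}\quad(n\ge2).
\end{equation}
We use the classical fact \cite{newman} that successive square layers multiply the length of a fixed vector by independent copies of $\sigma\chi_n/\sqrt n$. They multiply the area spanned by two fixed vectors by independent copies of $\sigma^2\chi_n\chi_{n-1}/n$, with the two chi variables independent. Set
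\[
\lambda=\log\sigma+\mu_n\le-\frac1{2n},\qquad v_L=\tfrac14L\psi'(n/2)\asymp N .
\]
The log-normal limit in the next lemma is standard; see \cite{hanin}.

\begin{lemma}\label{lem:f0}
We have $|P_0|/|f_0|=O_P(1)$ and $(\log|f_0|-\lambda L)/\sqrt{v_L}\Rightarrow\mathcal N(0,1)$. In particular, $|f_0|\le e^{-N/3}$ w.h.p.
\end{lemma}

\begin{proof}
Let $Y=W_{L-1}\cdots W_2$ at time $0$. Then $\E[|P_0|^2\mid Y]\le C|Y|^2/n^2$. Given $Y$ and $W_1$, the variable $f_0$ is a centred Gaussian with standard deviation at least $c|YW_1v|/\sqrt n$, where $v$ is a top right singular vector of $\Sigma$. Given $Y$, the ratio $n|YW_1v|^2/(\sigma_1^2|Y|^2)$ is a convex combination of $\chi_1^2$ variables. By Jensen's inequality its moment of order $-1/4$ is bounded. Thus $|Y|/(n|f_0|)=O_P(1)$, and the first claim follows.

Applying this claim also with $\Sigma=e_1e_1^T$ gives $\log|f_0|=\log|(P_0)_{11}|+O_P(1)$. Up to $O_P(\log L)$, this is a sum of $L-1$ independent copies of $\log(\sigma\chi_n/\sqrt n)$. Each has variance $\psi'(n/2)/4$ and fourth central moment $O(n^{-2})$, so Lyapunov's central limit theorem applies.
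\end{proof}

Finally we define the natural scale. Let $X,X'$ be independent copies of $\chi_{n-1}^2/\chi_1^2$, with independent numerator and denominator, and put
\begin{equation}\label{eq:cn}
c_n=\frac1\sigma\sqrt{\frac{2n}\pi}\;\E(1+X+X')^{-1/2},\qquad \Lambda=c_nL .
\end{equation}
We have $c\le c_n\le C$, because $X/n$ is tight and $\E[n/X]\le4$ for $n\ge4$.

\section{Factorisation of Very Deep Networks}\label{sec:fact}

In this section, we describe the net at distance of order $1/L$ from its initialisation. Put $\omega=\operatorname{sign}f_0$ and
\[
F(h)=\frac{f(\theta_0+h/\Lambda)}{f_0},\qquad G(h)=\frac{g(\theta_0+h/\Lambda)}{|f_0|}.
\]
These are polynomials. We allow complex $h$, with $\langle\cdot,\cdot\rangle$ extended bilinearly. By Cauchy's estimate on lines, a polynomial bounded by $M$ on a complex ball of radius $r+1$ has gradient of norm at most $M$ on the concentric ball of radius $r$. For a set $I$ of layers, $h_I$ is $h$ with the other layers set to zero, and $\nabla_I$ is the gradient in the layers of $I$.

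\subsection{Size of the Taylor coefficients}

Expand $P(\theta_0+\Delta)=\sum_SP_S(\Delta)$, where the term $P_S$ uses $\Delta_l$ for $l\in S$ and $W_l(0)$ otherwise. Deleting the layers in $S$ leaves $|S|+1$ runs of layers. Let $\nu_S$ be the product of the Frobenius norms of their initial products, where an empty run gives an identity matrix. Then $|P_S(\Delta)|\le\nu_S\prod_{l\in S}|\Delta_l|$. For any family $\mathcal S$ and any $\delta>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_{S\in\mathcal S}|P_S(\Delta)|\le e^{|\Delta|^2/(2\delta^2)}\Big(\sum_{S\in\mathcal S}\delta^{2|S|}\nu_S^2\Big)^{1/2}.
\end{equation}

Divide the layers into $\lceil N\rceil$ consecutive \emph{cells} of $n$ layers, the last possibly shorter. For a set $\cJ$ of cells, let $Q_\cJ^2=\sum\delta^{2|S|}\nu_S^2$, summed over the sets $S$ that meet exactly the cells of $\cJ$. Define $Q'_\cJ$ in the same way, with the restriction $|S|\ge2$. Throughout, $\alpha=0.99$.

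\begin{lemma}\label{lem:frac}
For every depth $L\ge2$, every width $n$ and every $\delta\le1/n$,
\[
\E(Q_\cJ/|P_0|)^\alpha\le(Cn\delta)^{\alpha|\cJ|},\qquad
\E(Q'_\cJ/|P_0|)^\alpha\le(Cn\delta)^{\alpha\max(|\cJ|,2)} .
\]
\end{lemma}

\begin{proof}
The case $\cJ=\emptyset$ is trivial. Let $r=|\cJ|\ge1$ and write $P_0=Y_rM_rY_{r-1}\cdots M_1Y_0$, where the $M_i$ are the products over the cells of $\cJ$. Condition on the $Y_i$, and put $y=\prod_i|Y_i|$.

We first treat the denominator. Let $\alpha'=0.995$. A cell product $M$ is invariant in law under left and right orthogonal transformations. Each entry is distributed as a centred Gaussian of variance $\asymp1/n$ times at most $n$ independent factors $\chi_n/\sqrt n$, provided that $\sigma=1$. We may assume that all $\sigma_l=1$: normalising the layers changes $\nu_S/|P_0|$ by at most $C^{|S|}$, which is absorbed in the bound on $\nu_S$ below. By \eqref{eq:chi}, $\E|M_{ij}|^{-\alpha'}\le(C\sqrt n)^{\alpha'}$.

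For fixed matrices $A,B$ with singular values $a_i,b_j$, the variable $|AMB|^2$ has the law of $\sum a_i^2b_j^2M_{ij}^2$. Jensen's inequality gives $\E|AMB|^{-\alpha'}\le(C\sqrt n/(|A||B|))^{\alpha'}$. Integrating out $M_r,\dots,M_1$ in turn,
\begin{equation}\label{eq:den}
\E|P_0|^{-\alpha'}\le\big((C\sqrt n)^r/y\big)^{\alpha'} .
\end{equation}

For the numerator, let $S$ meet exactly the cells of $\cJ$. Its runs are conditionally independent. Of these, $r+1$ have the form $AY_iB$, with $A,B$ products within single cells. The other $|S|-r$ are $n\times n$ products inside single cells. Apply \eqref{eq:chi} to each column or row, and then Minkowski's inequality. The Frobenius norms of the two kinds of run have $L^{200}$ norms at most $C|Y_i|$ and $C\sqrt n$. So $\|\nu_S\|_{L^{200}}^2\le C^{|S|}n^{|S|-r}y^2$, and
\[
\|Q_\cJ\|_{L^{200}}^2\le y^2\Big(\sum_{i\ge1}\binom ni(C\delta^2)^in^{i-1}\Big)^r\le y^2(C'n\delta^2)^r .
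\]
For $Q'_\cJ$ with $r=1$, the sum starts at $i=2$ and is at most $C'n^3\delta^4$. Since $1/\alpha\ge1/200+1/\alpha'$, H\"older's inequality and \eqref{eq:den} finish the proof.
\end{proof}

Summing the first bound over single cells shows that, for a deterministic union $I$ of $r$ cells,
\begin{equation}\label{eq:grad}
|\nabla_If(\theta_0)|/|P_0|=O_P(nr^{1/\alpha}).
\end{equation}

We now use Bernstein's device of large and small blocks. Put
\[
R=N^{0.01},\qquad w=\lceil N^{0.05}\rceil,\qquad m=n\lceil N^{0.1}\rceil .
\]
Group the cells into consecutive intervals $B_0,A_1,B_1,\dots,A_J,B_J$. Each $A_j$ has $m$ layers, and each $B_j$ with $0<j<J$ has $w$ cells. The interval $B_0$ has $w+1$ cells, and $B_J$ has between $w+1$ and $2w+1+m/n$ cells. Then $Jm/L\to1$. Let $B=\bigcup_jB_j$.

Call $A_1,\dots,A_J$ and $B_1,\dots,B_{J-1}$ the \emph{inner} intervals. The two \emph{flanks} of an inner interval $I$ are the $w$ cells just before it and the $w$ cells just after it. They contain neither layer $1$ nor layer $L$. Let $I^+$ be $I$ together with its flanks. Let $\mathcal I$ be the family consisting of $B_0\cup B_J$, the inner $B_j$, and the $A_j^+$.

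\begin{corollary}\label{cor:taylor}
Statements (a) and (b) below hold w.h.p., and (c) holds.
\begin{enumerate}
\item[(a)] If $|h|\le11R$, then $|P(\theta_0+h/\Lambda)|\le|f_0|\exp(N^{0.02})$ and $|G(h)-\omega F(h)|\le e^{-N/4}$.
\item[(b)] For all $\Delta$, $|P(\theta_0+\Delta)|\le|f_0|\exp(N/20+C_0n^2|\Delta|^2)$, where $C_0$ is a constant.
\item[(c)] $R|\nabla_BF(0)|=o_P(1)$, and $\sum_{I\in\mathcal I}\sup_{|h|\le2R}|F(h_I)-1-\langle\nabla F(0),h_I\rangle|=o_P(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $x=(Cn\delta)^\alpha$. By subadditivity of the $\alpha$-th power, $\E(\sum_\cJ Q_\cJ/|P_0|)^\alpha\le(1+x)^{\lceil N\rceil}$. Combine this with \eqref{eq:cs}, Markov's inequality and lemma \ref{lem:f0}. Taking $n\delta$ to be a small constant gives (b). Taking $\delta=R/\Lambda$, so that $x=O(N^{-0.9801})$, gives the first part of (a). The second part follows from $|G-\omega F|\le|P|^2/(2|f_0|)$.

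The set $B$ has $O(N^{0.95})$ cells, so \eqref{eq:grad} gives $|\nabla_BF(0)|=O_P(N^{-0.04})$. The family $\mathcal I$ has $O(N^{0.9})$ members, each with $O(N^{0.1})$ cells. With $\delta=R/\Lambda$,
\[
\E\Big(\sum_{I\in\mathcal I}\sum_{\cJ\subset I}Q'_\cJ/|P_0|\Big)^\alpha\le CN^{0.9}(N^{0.1}x)^2\to0 .
\]
By \eqref{eq:cs}, this proves the rest of (c).
\end{proof}

\subsection{Decoupling of distant layers}

A long Gaussian product is nearly of rank one, so it separates the layers on its two sides. We need this to remain true while the weights move. Put $\vartheta=\exp(-N^{0.03})$ and $\Phi_I(h)=F(h_{I^+})$.

\begin{lemma}\label{lem:dec}
W.h.p.\ the following holds for every inner interval $I$. For $|h|\le2R$,
\begin{equation}\label{eq:fac}
|F(h)-\kappa_I(h)\varphi_I(h)|\le\exp(-N^{0.04}),\qquad \varphi_I(h)=a^TW_I(\theta_0+h/\Lambda)\,b .
\end{equation}
Here $\kappa_I$ does not depend on $h_I$. The unit vectors $a,b$ depend only on the perturbed weights of the flanks, and are real when $h$ is real. Consequently, if $|h|,|h'|\le2R$ and $h,h'$ agree outside $I$, then
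\begin{equation}\label{eq:four}
|F(h)\Phi_I(h')-F(h')\Phi_I(h)|\le\vartheta .
\end{equation}
\end{lemma}

\begin{proof}
For an interval $K$, let $H_K=\sup_{|h|\le4R}\|W_K(\theta_0+h/\Lambda)\|$. We first show that for every flank $K$ and all $|h|\le2R$,
\begin{equation}\label{eq:rank}
\text{the second singular value of }W_K(\theta_0+h/\Lambda)\text{ is at most }e^{-cw/\log L}H_K .
\end{equation}
There is nothing to prove if $n=1$. Otherwise let $q=\sigma^2\exp(\mu_n+\mu_{n-1}+\frac1{10n})\ge c$. Apply Markov's inequality and \eqref{eq:chi}, with a small fixed exponent, to the areas $|W_Ke_i\wedge W_Ke_j|$ and to $|W_Ke_1|^{-1}$. A union bound gives a constant $C_1$ such that w.h.p., for every interval $K$ of $r$ layers among $2,\dots,L-1$,
\[
\|{\wedge^2}W_K(\theta_0)\|\le L^{C_1}q^r,\qquad \|W_K(\theta_0)\|^2\ge L^{-C_1}\sigma^{2r}e^{r(2\mu_n-1/(10n))}.
\]
We may also assume $\|W_l(0)\|\le L/2$ for all $l$.

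Suppose $|\Delta|\le L^{-C_1-3}$. Each $\wedge^2W_l$ then moves by at most $3L^{-C_1-2}$. Expanding the product over a flank, where $r=wn$, gives
\[
\|{\wedge^2}W_K(\theta_0+\Delta)\|\le L^{C_1}(q+3L^{-2})^r\le2L^{2C_1}e^{-3w/10}\|W_K(\theta_0)\|^2\le e^{-w/4}H_K^2 .
\]
Now fix $|h|\le2R$. The polynomial $z\mapsto\wedge^2W_K(\theta_0+zh/\Lambda)$ has norm at most $e^{-w/4}H_K^2$ on $|z|=L^{-C_1-3}$, and at most $H_K^2$ on $|z|=2$. Hadamard's three-circles theorem, applied to its pairings with unit vectors, bounds its norm at $z=1$ by $e^{-2cw/\log L}H_K^2$. This norm is the product of the two largest singular values, so \eqref{eq:rank} follows.

The interval $I$, its two flanks and the two remaining pieces partition the layers into five intervals $K_1,\dots,K_5$, listed in order. We claim that
\begin{equation}\label{eq:five}
\prod_iH_{K_i}\le L^4\Lambda^4\sup_{|h|\le11R}\|P(\theta_0+h/\Lambda)\| .
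\end{equation}
Choose one $h^*$ with $|h^*|\le4\sqrt5R$ that attains all five suprema. Remove the last layer from each of $K_1,\dots,K_4$, and call the five resulting products $V_1,\dots,V_5$. Then $\prod H_{K_i}\le L^4\prod\|V_i\|$. Joining top singular vectors gives rank-one matrices $E_i$ of unit norm with $\|V_5E_4V_4\cdots E_1V_1\|=\prod\|V_i\|$. Since $P$ is affine in each layer, this product is $\Lambda^4$ times a signed average of the values of $P$ obtained by adding $\pm E_i$ to $h^*$ in the removed layers. This proves \eqref{eq:five}.

Replace the lower and upper flank products by best rank-one approximations $b\tilde b^T$ and $\tilde aa^T$, with $|a|=|b|=1$. Then $F$ takes the form $\kappa_I\varphi_I$. By \eqref{eq:rank}, \eqref{eq:five} and corollary \ref{cor:taylor}(a), the error is at most $CL^8\exp(N^{0.02}-cw/\log L)$. As $N\ge L^\gamma$, this proves \eqref{eq:fac}.

Finally, $\kappa_I(h)=\kappa_I(h')$, $\kappa_I(h_{I^+})=\kappa_I(h'_{I^+})$ and $\varphi_I(h)=\varphi_I(h_{I^+})$. So the difference in \eqref{eq:four} vanishes when $F$ is replaced by $\kappa_I\varphi_I$. The bound now follows from \eqref{eq:fac} and $|F|\le C\exp(N^{0.02})$.
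\end{proof}

\subsection{Weak links}

We call a block a weak link when its scalar response is very small compared with the gradient of that response. A tiny change of its weights then has a large effect on the output. The next lemma gives the frequency of such blocks.

The proof identifies a recursion of Kesten's type \cite{kesten}, with an explicit fixed point of the kind studied by Chamayou and Letac \cite{letac}. For a fixed recursion, the tails of partial sums are treated in \cite{bdmz}. We need the constant explicitly and uniformly in $n$, so we argue directly.

\begin{lemma}\label{lem:tail}
Let $\varphi=e_1^TW_m\cdots W_1e_1$, where $m\ge2n$ and the $n\times n$ factors have independent $\mathcal N(0,\sigma^2/n)$ entries. Then $\Pp(|\nabla\varphi|>y|\varphi|)\le Cm/y$ for all $y>0$. If $m/n\to\infty$ and $yn/m^2\to\infty$, then
\[
\Pp(|\nabla\varphi|>y|\varphi|)=(1+o(1))\,c_nm/y .
\]
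\end{lemma}

\begin{proof}
Let $v=\sigma^2/n$. Put $b_0=a_m=e_1$, $b_j=W_jb_{j-1}$ and $a_{j-1}=W_j^Ta_j$. Then $\varphi=\langle a_j,b_j\rangle$ and $\nabla_{W_j}\varphi=a_jb_{j-1}^T$. Define $V_j=v|a_j|^2|b_{j-1}|^2/\varphi^2$, so that $V=\sum_jV_j=v|\nabla\varphi|^2/\varphi^2$. Conditioning on the other layers shows that each $V_j$ has the law of $1/\chi_1^2$.

With $\hat a_j=a_j/|a_j|$, reveal $z_j=W_j^T\hat a_j$ for $j=m,\dots,1$. These vectors are independent $\mathcal N(0,vI)$, and they determine $\varphi$ and all the $a_j$. Given them, the matrices $(I-\hat a_j\hat a_j^T)W_j$ are independent projected Gaussian matrices. Hence
\[
|b_j|^2=\varphi^2/|a_j|^2+v\eta_j|b_{j-1}|^2,\qquad |a_{j-1}|^2=v\xi_j|a_j|^2,
\]
where $\xi_j=|z_j|^2/v\sim\chi_n^2$, and the $\eta_j\sim\chi_{n-1}^2$ are independent of each other and of all the $z_i$. Therefore
\begin{equation}\label{eq:kesten}
V_1=v/\langle z_1,e_1\rangle^2,\qquad V_{j+1}=(1+\eta_jV_j)/\xi_{j+1}.
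\end{equation}
So $(V_j)$ is a stationary Markov chain. It is reversible, because transposing $\varphi$ reverses the order of the layers.

Fix $l$ and run \eqref{eq:kesten} forwards and backwards from $V_l$. This represents the pair $(V_l,V)$ in law as
\[
V_l=\zeta^{-2},\qquad V=M_l\zeta^{-2}+D_l,\qquad M_l=1+X_{m-l}+X'_{l-1},
\]
where $D_l\ge0$ and $\zeta$ is a standard Gaussian independent of $(M_l,D_l)$. Here $X_r=\sum_{i=1}^rY_1\cdots Y_i$, the $Y_i$ are independent copies of $\eta_1/\xi_2$, and $(X'_r)$ is an independent copy of $(X_r)$.

Let $y'=vy^2$, and write $\Pp(V>y')=\sum_l\E[(V_l/V)\mathbf 1\{V>y'\}]$. Substituting $\zeta=x\sqrt{M_l/y'}$ gives
\begin{equation}\label{eq:tail}
\Pp(V>y')=\frac1{\sigma y\sqrt{2\pi}}\sum_{l=1}^m\E\left[\sqrt{\frac n{M_l}}\int_{\mathbb R}e^{-x^2M_l/(2y')}\,\frac{\mathbf 1\{x^2<1+x^2D_l/y'\}}{1+x^2D_l/y'}\,dx\right].
\end{equation}
The integrand is at most $\min(1,x^{-2})$, so the integral is at most $4$. Also $\E[n/M_l]\le C$. This is trivial for $n\le3$. For $n\ge4$, one of $m-l$ and $l-1$ is at least $n-1$, and Jensen's inequality gives
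\[
\E[n/M_l]\le\frac1n\sum_{i=0}^{n-1}(\E Y_1^{-1})^i\le\Big(\frac n{n-3}\Big)^n\le256 .
\]
This proves the first claim, and shows that $\sqrt{n/M_l}$ is uniformly integrable.

For the second claim, apply \eqref{eq:grad} to $\varphi$, viewed as a net with $d=k=1$. It gives $V/y'=o_P(1)$. Since $D_l\le V$ and $M_l\le\zeta^2V$, the integral in \eqref{eq:tail} tends to $2$ in probability, uniformly in $l$.

It remains to identify $M_l$. Stationarity of \eqref{eq:kesten} says that $(1+X)/\chi_n^2$ has the law of $1/\chi_1^2$. Hence $Y_1(1+X)$ has the law of $X$, and so does $X_r+Y_1\cdots Y_rX$ for an independent $X$. If $r/n\to\infty$, then $Y_1\cdots Y_r=o_P(1)$. Indeed, it vanishes for $n=1$, and otherwise its logarithm has mean at most $-r/n$ and variance $O(r/n)$. As $X/n$ is tight, we obtain couplings with $M_l/n-(1+X+X')/n=o_P(1)$, uniformly over $\min(l,m-l)\ge\sqrt{mn}$. For these $l$, uniform integrability gives
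\[
\E\sqrt{n/M_l}=\E\sqrt{n/(1+X+X')}+o(1).
\]
The other $l$ are $o(m)$ in number. Now compare \eqref{eq:tail} with \eqref{eq:cn}.
\end{proof}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Let $p_j=\nabla_{A_j}F(0)$. These vectors are real and mutually orthogonal.

\begin{theorem}\label{thm:fact}
The decreasing rearrangement of $(|p_j|)_{j\le J}$, padded with zeros, converges in law in $\ell^2$ to $(1/\Gamma_i)_{i\ge1}$. Jointly, $\omega$ converges to an independent uniform sign. For every fixed $r$,
\[
\sup_{|h|\le r}\Big|G(h)-\omega\prod_{j=1}^J(1+\langle p_j,h\rangle)\Big|=o_P(1),
\]
and the same holds for the gradient of this difference.
\end{theorem}

\begin{proof}
Let $q_j=\nabla_{A_j}\varphi_{A_j}(0)/\varphi_{A_j}(0)$. Apply \eqref{eq:fac} to $h$ supported in $A_j$, and use $F(0)=1$ and Cauchy's estimate. This gives $p_j=(1+O(\vartheta))q_j+O(\vartheta)$ w.h.p. So it suffices to prove the first claim for the $q_j$.

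Condition on the layers in $B$. By rotation invariance, the $|q_j|$ are independent copies of $|\nabla\varphi|/(\Lambda|\varphi|)$ from lemma \ref{lem:tail}. Thus $J\,\Pp(1/|q_j|<x)\to x$ for every $x>0$, and the smallest values of $1/|q_j|$ converge jointly to $\Gamma_1,\Gamma_2,\dots$. The uniform tail bound gives $\E\sum_j|q_j|^2\mathbf 1\{|q_j|\le x\}\le Cx$, so the convergence holds in $\ell^2$. Changing the sign of $W_L(0)$ flips $\omega$ and fixes every $q_j$. Hence $\omega$ is uniform and independent of them.

Next fix $|h|\le r$. For $I\in\mathcal I$, let $e_I$ be the corresponding supremum in corollary \ref{cor:taylor}(c) plus $|\nabla_{B\cap I}F(0)||h_{B\cap I}|$. Each layer lies in at most three members of $\mathcal I$, so $\sum_Ie_I=o_P(1)$ uniformly in $h$. Let $|p|^2=\sum_j|p_j|^2$, which is $O_P(1)$.

Switch on the components of $h$ in stages. First, $F(h_{B_0\cup B_J})=1+O(e_{B_0\cup B_J})$. Then switch on the inner $B_j$ one at a time. By \eqref{eq:four}, each step multiplies $F$ by $F(h_{B_j})=1+O(e_{B_j})$, up to an additive error $\vartheta$. Finally switch on the $A_j$. Up to an additive $O(\vartheta)$, each step multiplies $F$ by
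\[
\frac{F(h_{A_j^+})}{F(h_{A_j^+\setminus A_j})}=1+\langle p_j,h\rangle+O\big((1+r|p|)e_{A_j^+}\big).
\]
Since $\sum_j|\langle p_j,h\rangle|\le r|p|$, any product of these multipliers, or of their leading terms, has modulus at most $\exp(r|p|+o_P(1))$. Telescoping gives $F(h)=\prod_j(1+\langle p_j,h\rangle)+o_P(1)$, uniformly on the complex ball. Corollary \ref{cor:taylor}(a) and Cauchy's estimate finish the proof.
\end{proof}

\section{Layer Growth in Very Deep Networks}\label{sec:growth}

In this section, we turn the factorisation into a limit law for training. For $0<z\le\infty$ and $\omega=\pm1$, define
\begin{equation}\label{eq:Z}
Z(z)=\Gamma_1\int_{\omega\Gamma_1}^{\sqrt{\Gamma_1^2+z}}\ \prod_{i\ge2}\Big(1+\frac{x^2-\Gamma_1^2}{\Gamma_i^2}\Big)^{-1/2}dx .
\end{equation}
Almost surely $\sum\Gamma_i^{-2}<\infty$. The integrand is then continuous, positive and $O(x^{-2})$, so $0<Z(z)<\infty$.

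The limiting flow is an infinite version of the scalar equations in \cite{saxe,shamir}. As in \cite{shamir}, a wrong initial sign is corrected by the smallest factor passing through zero.

\begin{lemma}\label{lem:ode}
Let $\Theta(y)=\omega\prod_i(1+y_i/\Gamma_i)$ on $\ell^2$. The solution of $y'=\nabla\Theta(y)$, $y(0)=0$, exists for $0\le u<Z(\infty)$, and $\Theta(y(u))\to\infty$ as $u\uparrow Z(\infty)$. The function $S(u)=2\int_0^u\Theta(y)$ takes each value $z>0$ only at $u=Z(z)$, and has positive derivative there.
\end{lemma}

\begin{proof}
Let $x$ solve
\[
x'=\frac1{\Gamma_1}\prod_{i\ge2}\Big(1+\frac{x^2-\Gamma_1^2}{\Gamma_i^2}\Big)^{1/2},\qquad x(0)=\omega\Gamma_1 .
\]
It increases, and tends to infinity at time $Z(\infty)$. Put $\Gamma_1+y_1=\omega x$, and $\Gamma_i+y_i=(\Gamma_i^2+x^2-\Gamma_1^2)^{1/2}$ for $i\ge2$. Then $y\in\ell^2$ and $\Theta(y)=xx'$. Hence $y_1'=\omega x'=\partial_1\Theta$, and $y_i'=xx'/(\Gamma_i+y_i)=\partial_i\Theta$ for $i\ge2$. So $y$ is the solution and $S=x^2-\Gamma_1^2$, which gives the claims.
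\end{proof}

For the network, define
\[
t_a=\inf\{t:\ |W_l(t)|^2-|W_l(0)|^2\ge a\},\qquad T_\varepsilon=\inf\{t:\ \cL(\theta(t))\le\tfrac12|\Sigma|^2-\varepsilon\}.
\]
By lemma \ref{lem:det}, $t_a$ does not depend on $l$. The combined strength in \cite[Theorem 3]{basu} is an increasing function of $|W_l|$, so the times bounded there are exactly the times $t_a$.

\begin{theorem}[Main theorem]\label{thm:main}
Consider the flow \eqref{eq:flow} with the Gaussian initialisation of section \ref{sec:lnn}, where $L\to\infty$ and $n\le L^{1-\gamma}$. There is a constant $s_*>0$ with the following property. Let $z>0$ and $0<\varepsilon<\varsigma^2/2$, and let $a_L$ satisfy $L^2a_L\to\infty$ and $a_L\le s_*/n^2$. Then
\[
c_n^2L^2|f_0|\,\big(t_{z/\Lambda^2},\ t_{a_L},\ T_\varepsilon\big)\ \Rightarrow\ \big(Z(z),\ Z(\infty),\ Z(\infty)\big),
\]
where $\omega$ in \eqref{eq:Z} is a uniform sign independent of the Poisson process. The convergence is joint over finitely many choices of $z$, $(a_L)$ and $\varepsilon$.
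\end{theorem}

\begin{proof}
We pass to subsequences and use Skorokhod's representation. We may then assume that the convergence in theorem \ref{thm:fact} is almost sure. We may likewise assume that the countably many $o_P(1)$ quantities above tend to zero, that the $O_P(1)$ quantities stay bounded, and that the w.h.p.\ events eventually hold. We argue on one such realisation. Put $h=\Lambda(\theta-\theta_0)$ and $u=\Lambda^2|f_0|t$, so that $dh/du=\nabla G(h)$.

\emph{Step 1: the plateau.} The gradient flow of $\omega\prod_j(1+\langle p_j,h\rangle)$ from $0$ stays in the span of the $p_j$. In the orthonormal basis $p_j/|p_j|$, it is the flow of lemma \ref{lem:ode} with the coefficients $1/\Gamma_i$ replaced by the ordered $|p_j|$. The map $(\beta,y)\mapsto\prod(1+\beta_iy_i)$ is holomorphic on $\ell^2\times\ell^2$ and bounded by $e^{|\beta||y|}$. Its gradient is therefore Lipschitz on bounded sets. Theorem \ref{thm:fact} and Gronwall's inequality give, uniformly on compact subsets of $[0,Z(\infty))$,
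\[
|h(u)|\to|y(u)|,\qquad G(h(u))\to\Theta(y(u)),\qquad \Lambda^2s\to S(u).
\]
For the last limit we used $d(\Lambda^2s)/du=2G-|P|^2/|f_0|=2G+o(1)$. Hence $\Lambda^2|f_0|t_{z/\Lambda^2}\to Z(z)$. Since $\Lambda^2a_L$ and $\varepsilon/|f_0|$ tend to infinity, the rescaled $t_{a_L}$ and $T_\varepsilon$ both have lower limit at least $Z(\infty)$.

\emph{Step 2: growth of $G$ to $L^4$.} Let $K=\lceil2000/\gamma\rceil$. Relabel the blocks so that $p_1,\dots,p_K$ are the $K$ largest, in order. Put $x_j=1/|p_j|\to\Gamma_j$ and $\rho=(\sum_{j\le K}x_j^2)^{1/2}$. Let $h$ be real, with $|h|\le R$ and $G(h)\ge1$. For $j\le K$, corollary \ref{cor:taylor}(c) gives, uniformly in $h$,
\[
|\Phi_{A_j}(h)|\le2|p_j|(x_j+|h_{A_j}|),\qquad \nabla_{A_j}\Phi_{A_j}(h)=p_j+o(1).
\]
Cauchy's estimate in $h'$, applied to \eqref{eq:four}, gives $|F\nabla_{A_j}\Phi_{A_j}-\Phi_{A_j}\nabla_{A_j}F|\le\vartheta$ at $h$. Hence $|\nabla_{A_j}F|\ge|F|/(3(x_j+|h_{A_j}|))$. Sum the squares over $j\le K$, and use Cauchy--Schwarz and corollary \ref{cor:taylor}(a). This yields
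\begin{equation}\label{eq:push}
|\nabla G(h)|\ge\frac{K\,G(h)}{4(\rho+|h|)} .
\end{equation}

Choose $u_1<Z(\infty)$ with $\Theta(y(u_1))=2$. For large $L$, $G\ge1$ from time $u_1$ onwards. Let
\[
b(u)=\rho+|h(u_1)|+\int_{u_1}^u|\nabla G|\ \ge\ \rho+|h(u)| .
\]
The initial values $b_1=b(u_1)$ are bounded in $L$. As long as $|h|\le R$, \eqref{eq:push} gives $(\log G)'\ge\frac K4(\log b)'$, so $b\le b_1G^{4/K}$. While $G\le L^4$, this is at most $b_1L^{16/K}=o(R)$. So $h$ stays in the ball of radius $R$ until $G=L^4$. During this period
\[
G'=|\nabla G|^2\ge G^{2-8/K}/b_1^2\ge G^{3/2}/b_1^2 .
\]
Thus $G$ passes from any fixed level $M\ge3$ to $L^4$ in time at most $2b_1^2/\sqrt M$. By step 1, it reaches $M$ before time $Z(\infty)$ when $L$ is large. Letting $M\to\infty$ shows that $G$ reaches $L^4$ by time $Z(\infty)+o(1)$.

\emph{Step 3: the descent.} Once $g\ge0$ we have $|P|\le2|\Sigma|$. Lemma \ref{lem:det}(ii) and (iii) then give $\dot g\ge g^2/O(L)$ until $g=\varepsilon$. So $g$ passes from $L^4|f_0|$ to $\varepsilon$ in time $O(L^{-3}/|f_0|)$. This is $O(1/L)$ in the variable $u$. Therefore $\Lambda^2|f_0|T_\varepsilon\to Z(\infty)$.

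\emph{Step 4: the layers grow by $s_*/n^2$ before $T_\varepsilon$.} Let $t'$ be the time corresponding to $u_1$. At $t'$ we have $|P|\le|f_0|\exp(N^{0.02})$, and at $T_\varepsilon$ we have $|P|\ge\varepsilon/|\Sigma|$. So there is a first time $t''\in(t',T_\varepsilon)$ with $|P|=|f_0|e^{N/10}$. On $[t',t'']$ we have $|P|^2\le|f_0|\le g$, and hence $\dot s\ge g$. Since $|\dot\theta|^2=\dot g$, Cauchy--Schwarz gives
\[
|\theta(t'')-\theta(t')|^2\le\int_{t'}^{t''}\frac{\dot g}g\,dt\int_{t'}^{t''}g\,dt\le\Big(\frac N{10}+C\Big)\big(s(t'')-s(t')\big).
\]
On the other hand, corollary \ref{cor:taylor}(b) gives $|\theta(t'')-\theta_0|^2\ge N/(20C_0n^2)$. By step 1, $|\theta(t')-\theta_0|^2$ and $s(t')$ are $O(L^{-2})=o(n^{-2})$. It follows that $s(t'')\ge s_*/n^2$ with $s_*=1/(4C_0)$. So $t_{a_L}\le T_\varepsilon$, which completes the proof.
\end{proof}

Theorem \ref{thm:main} makes precise the separate phases observed in \cite{basu}. On any fixed fraction of the plateau short of its end, the squared layer norms change by $O_P(L^{-2})$. Their growth from $a_L$ to $s_*/n^2$, and the fall of the loss by $\varepsilon$, occupy a vanishing fraction of the elapsed time.

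\begin{corollary}\label{cor:clt}
We have $(\log T_\varepsilon-|\lambda|L)/\sqrt{v_L}\Rightarrow\mathcal N(0,1)$. If $\sigma=1$ and $n\to\infty$, then $\log T_\varepsilon=(1+o_P(1))L/(2n)$.
\end{corollary}

\begin{proof}
By theorem \ref{thm:main}, $\log T_\varepsilon=-\log|f_0|-2\log L+O_P(1)$. Apply lemma \ref{lem:f0}, and note that $\mu_n=-1/(2n)+O(n^{-2})$.
\end{proof}

For a single output, the same law governs the whole training time.

\begin{corollary}
If $k=1$, the first time $T^*$ at which $\cL\le e^{-L}$ satisfies $c_n^2L^2|f_0|T^*\Rightarrow Z(\infty)$.
\end{corollary}

\begin{proof}
After $T_\varepsilon$ we have $|P|\ge\varepsilon/|\Sigma|$, and $|\nabla_{W_1}g|=|W_L\cdots W_2||\Sigma-P|\ge|P|\sqrt{2\cL}/\|W_1\|$. Lemma \ref{lem:det}(ii) gives $\dot\cL\le-\cL/O_P(L)$. Hence $0\le T^*-T_\varepsilon=O_P(L^2)$, which vanishes after rescaling.
\end{proof}

The description of the plateau also holds in discrete time.

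\begin{corollary}\label{cor:gd}
Run gradient descent with a deterministic step $0<\eta\le e^{N/4}$. Let $i_z$ be the first iteration at which the squared norm of a given layer has grown by $z/\Lambda^2$, and $i^*$ the first at which $g\ge\varepsilon$. Then $\eta\Lambda^2|f_0|i_z\Rightarrow Z(z)$, and for every $x$,
\[
\limsup\Pp(\eta\Lambda^2|f_0|i^*\le x)\le\Pp(Z(\infty)\le x).
\]
\end{corollary}

\begin{proof}
The iteration is Euler's scheme for $h'=\nabla G$, with step $\eta'=\eta\Lambda^2|f_0|=o_P(1)$. One step changes $\Lambda^2|W_l|^2$ by $\eta'(2G-|P|^2/|f_0|)+\eta'^2|\nabla_lG|^2$. On bounded ranges of $h$ and $u$, the last terms sum to $O(\eta')$. So step 1 applies with the discrete Gronwall inequality.
\end{proof}

\section{Examples}\label{sec:ex}

In this section, we evaluate the constants for Glorot initialisation, $\sigma=1$. Let $\gamma_E$ be Euler's constant.

For $n=1$ we have $c_1=\sqrt{2/\pi}$ and $|\lambda|=(\gamma_E+\log2)/2$. Here $c_1$ is the density of $|W_l(0)|$ at zero, and the weak links are simply the smallest weights.

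For $n=2$ we have $|\lambda|=\gamma_E/2$, and $X$ is the square of a standard Cauchy variable. Hence
\[
\E(1+X+X')^{-1/2}=\frac4{\pi^2}\int_0^\infty\frac{\arctan x}{x(1+x^2)}\,dx=\frac{2\log2}\pi,\qquad c_2=\frac{4\log2}{\pi^{3/2}} .
\]

As $n\to\infty$, $(1+X+X')/n$ converges in law to a sum of two independent copies of $1/\chi_1^2$. This law is $\frac12$-stable, so the sum has the law of $4/\chi_1^2$. By uniform integrability, $c_n\to1/\pi$.

Finally, when $\omega=1$, the substitution $S=x^2-\Gamma_1^2$ gives $Z(z)=\frac12\int_0^z\prod_{i\ge1}(1+S/\Gamma_i^2)^{-1/2}dS$. The product has mean $\exp(-\int_0^\infty(1-x/\sqrt{x^2+S})\,dx)=e^{-\sqrt S}$. Therefore
\[
\E[Z(z)\mid\omega=1]=1-(1+\sqrt z)e^{-\sqrt z},\qquad \E[Z(\infty)\mid\omega=1]=1 .
\]
When $\omega=-1$, every squared layer norm first falls by about $\Gamma_1^2/\Lambda^2$ and then grows. A wrong initial sign thus costs only a random factor of order one in time.

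\section{Discussion and Conclusion}\label{sec:concl}

We have determined the asymptotic law of the layer growth times bounded in \cite{basu}, and of the plateau length bounded in \cite{shamir,hxp}. The top Lyapunov exponent of the initial product sets the exponential scale. A Poisson family of weak links produces the factor $L^{-2}$ and the random constant. The limit is the same for all admissible widths and all nonzero targets.

The result has limits. It is asymptotic, and it assumes Gaussian weights and equal hidden widths. For targets of rank at least two it describes the first descent, and not the learning of later modes. For discrete gradient descent we prove the law of growth on the plateau and the lower bound on its length, while the matching upper bound is proved only for the flow. Later modes, widths between $L^{1-o(1)}$ and $L$, and ReLU networks are natural directions for further work.

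\begin{thebibliography}{99}

\bibitem{mamun} S.~M.~A. Al Mamun, Z.~R. Prapti and M.~R. Ameen. What layer imbalances guarantee in deep linear networks. arXiv:2612.47420.

\bibitem{arora} S.~Arora, N.~Cohen and E.~Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. In \emph{ICML}, 2018.

\bibitem{bah} B.~Bah, H.~Rauhut, U.~Terstiege and M.~Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Information and Inference}, 11:307--353, 2022.

\bibitem{basu} S.~Basu, K.~Mukherjee and S.~Vasudevan. Layer dynamics of linearised neural nets. arXiv:1904.10689, 2019.

\bibitem{bdmz} D.~Buraczewski, E.~Damek, T.~Mikosch and J.~Zienkiewicz. Large deviations for solutions to stochastic recurrence equations under Kesten's condition. \emph{Annals of Probability}, 41, 2013.

\bibitem{letac} J.-F. Chamayou and G.~Letac. Explicit stationary distributions for compositions of random functions and products of random matrices. \emph{Journal of Theoretical Probability}, 4:3--36, 1991.

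\bibitem{duhu} S.~S. Du and W.~Hu. Width provably matters in optimization for deep linear neural networks. In \emph{ICML}, 2019.

\bibitem{duhulee} S.~S. Du, W.~Hu and J.~D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In \emph{NeurIPS}, 2018.

\bibitem{glorot} X.~Glorot and Y.~Bengio. Understanding the difficulty of training deep feedforward neural networks. In \emph{AISTATS}, 2010.

\bibitem{hanin} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994, 2018.

\bibitem{hxp} W.~Hu, L.~Xiao and J.~Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. In \emph{ICLR}, 2020. arXiv:2001.05992.

\bibitem{kesten} H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica}, 131:207--248, 1973.

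\bibitem{min} H.~Min, R.~Vidal and E.~Mallada. On the convergence of gradient flow on multi-layer linear models. In \emph{ICML}, 2023.

\bibitem{newman} C.~M. Newman. The distribution of Lyapunov exponents: Exact results for random matrices. \emph{Communications in Mathematical Physics}, 103:121--126, 1986.

\bibitem{rawal} D.~Rawal and M.~R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288, 2026.

\bibitem{saxe} A.~M. Saxe, J.~L. McClelland and S.~Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. In \emph{ICLR}, 2014.

\bibitem{shamir} O.~Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. In \emph{COLT}, 2019. arXiv:1809.08587.

\end{thebibliography}

\end{document}
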